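# On Capacity Region of Wiretap Networks with a Mobile Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study wiretap networks in which the eavesdropper may choose a new wiretap set, from a known collection, at every channel use. We first consider $k$ parallel copies of a finite compound channel, of which she sees all inputs but one. If her choice is fixed, the secrecy capacity is the compound capacity. If she can move, we prove that it tends, as $k\to\infty$, to the logarithm of the independence number of the confusability graph. This holds although the blocklength is unrestricted and only vanishing error and weak secrecy are required. We then turn to acyclic noiseless networks. For every fixed link alphabet, mobility can reduce the capacity by an arbitrarily large factor, and there is a network in which it is harmless exactly when the alphabet size is neither 2 nor 6. Finally, when packets are large, every node can generate keys and the eavesdropper is non-adaptive, the worst-case loss under weak secrecy is a factor of exactly 2.

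## I. Introduction

Consider a network in which an eavesdropper observes one member of a known collection $\mathcal A$ of sets of nodes or links. She is usually assumed to be *static*: one set serves her for the whole transmission. We call her *mobile* if she may choose a different member of $\mathcal A$ in each time slot. A mobile eavesdropper sees no more in any slot than a static one could. We ask how much secure rate her movements can take away.

The wiretap channel was introduced in [1] and generalized in [2]. Cai and Yeung [3] solved the noiseless multicast problem with unit links, keys at the source, and any set of links of a given size open to tapping. General collections $\mathcal A$ are much harder [4]. For these, Jalali and Ho [5] compared weak and strong secrecy in discrete memoryless networks (DMNs), and bounded the capacity region of noiseless networks in terms of the entropic region. Their DMN has alphabets and a clock, whereas their noiseless link has only a capacity. Against a static eavesdropper the difference is immaterial.

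Eavesdroppers who select individual symbols go back to [6]. Shioji, Matsumoto and Uyematsu [7] showed that reselecting the tapped links in each slot breaks a well-known universal network code. However, with a single source and a fixed number of unit links tapped per slot, other codes remain secure at the static rate [8], [9]. For noisy channels, a mobile eavesdropper is a special case of the arbitrarily varying wiretap channel, for which multi-letter formulas are known [10]. The closest work is that of Fischer and Parter [11]. They convert a protocol that is secure against $f$ static links into one that is secure against $f$ mobile links, using $O(f)$ times as many rounds. We know of no earlier converse showing that mobility reduces the capacity of a noiseless network.

In this paper we prove such converses, and find that both the alphabets and the clock matter. We first consider $k$ parallel compound channels, all but one of which are tapped. As $k$ grows, the mobile secrecy capacity falls to the rate of the best zero-error code of *length one*. For a family of noiseless multicast networks, the limit is $\log A_q(N,d)$, where $A_q(N,d)$ is the largest size of a $q$-ary code of length $N$ and minimum distance $d$. Scalar solvability of a network is known to depend on combinatorial objects of this kind [12], but that dependence disappears with long codes. Here it survives in the capacity. The result also differs from Ahlswede's connection between arbitrarily varying channels and zero-error capacity [13], which concerns jamming and an asymptotic zero-error quantity.

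We then bound the loss in general acyclic noiseless networks with keys at every node, under weak secrecy and non-adaptive tapping. For a fixed alphabet and $k$ wiretap sets, the worst-case factor lies between $\Omega(\log\log k)$ and $k+1$. For large packets it is exactly 2. The two inner bounds adapt the link-by-link one-time pads of [11]. The main contributions are the converses.

The rest of the paper is arranged as follows. Section II gives notation and two tools. Section III treats DMNs, and Section IV specializes to noiseless networks. Sections V and VI give bounds for fixed alphabets and for large packets. Section VII concludes, and Appendix A proves Theorem 1.

## II. Notation and definitions

### A. Notation

Let $[i:j]=\{i,\ldots,j\}$ and $X_S=(X_i:i\in S)$. All arguments of information quantities have finite alphabets, and logarithms are to base 2. If $S$ is a random index set, $\mathrm E\,I(U;X_S)$ is the average over $S$ of the mutual information computed for fixed $S$.

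### B. Independence number

Two inputs of a channel are *confusable* if some output has positive probability under both. The *independence number* $\nu$ is the largest number of pairwise non-confusable inputs. The following lemma is a stable form of the observation, familiar from the theory of common information [14], that $U\to X\to Y$ and $U\to Y\to X$ force $U$ to depend only on the common part of $X$ and $Y$.

**Lemma 1.** Let $w(y|x)$ be a channel with input alphabet $\mathcal X$, independence number $\nu$ and smallest positive entry $w_0$. If $U\to X\to Y$ and $Y$ is the output of $w$, then
$$I(U;X)\le \log\nu+\frac{18|\mathcal X|}{w_0}\,I(U;X|Y).$$

*Proof.* Discard inputs and outputs of probability zero. Scan the inputs in order of nonincreasing probability, and call an input a *center* if it is not confusable with an earlier center. Let $c(x)=x$ for a center. Otherwise let $c(x)$ be an earlier center confusable with $x$. Then $p(c(x))\ge p(x)$, and some output $y(x)$ is possible under both $x$ and $c(x)$. There are at most $\nu$ centers, so
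$$I(U;X)\le\log\nu+I(U;X|c(X)).$$
We compare the last term with $I(U;X|Y)$, measuring both in nats.

Let $\phi(a,t)=a\ln(a/t)-a+t$, with the usual conventions at zero. The inequality $\ln z\le z-1$, at $z=\sqrt{t/a}$, gives $\phi(a,t)\ge(\sqrt a-\sqrt t)^2$. For $a\le t$,
$$\phi(a,t)=\int_a^t\Big(1-\frac az\Big)dz\le\int_a^t2\Big(1-\sqrt{\frac az}\Big)dz=2(\sqrt a-\sqrt t)^2.$$
Consequently, for $t'\le t$ and all $a,a'\ge0$,
$$\phi(a,t)\le6\,[\phi(a,t')+\phi(a',t')+\phi(a',t)].\tag{1}$$
Indeed, if $a\ge t$, then $\phi(a,t)\le\phi(a,t')$. If $a\le t$, apply the two bounds above and the triangle inequality along $\sqrt a,\sqrt{t'},\sqrt{a'},\sqrt t$.

Fix a value $u$. Put $a_x=p(u|x)$, $t_y=p(u|y)$ and
$$E_u=\sum_{x,y}p(x)w(y|x)\phi(a_x,t_y),$$
so that $\sum_uE_u=I(U;X|Y)$. For a center $c$, let $t_c^*=\max\{t_{y(x)}:c(x)=c\}$. If $c(x)=c$, then (1) gives
$$p(x)\phi(a_x,t_c^*)\le6\big[p(x)\phi(a_x,t_{y(x)})+p(c)\phi(a_c,t_{y(x)})+p(c)\phi(a_c,t_c^*)\big]\le\frac{18E_u}{w_0}.$$
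The function $t\mapsto\sum_{x:c(x)=c}p(x)\phi(a_x,t)$ is minimized at $t=p(u|c(X)=c)$, and these minima sum over $c$ and $u$ to $I(U;X|c(X))$. Summing the last display over $x$ and $u$ finishes the proof. ∎

### C. Privacy amplification

We use the following form of the leftover hash lemma [15].

**Lemma 2.** Let $V\in\mathbb F_2^a$ and $Z$ be random variables, and let $F$ be a function of $V$ with at most $2^\kappa$ values. For a surjective linear map $G:\mathbb F_2^a\to\mathbb F_2^d$, let $\delta(G)$ be the total variation distance between the law of $(GV,Z,F)$ and the product of the uniform law with that of $(Z,F)$. For every $\gamma$ there is a function $\Delta\ge0$ such that
$$\delta(G)\le \mathrm P\big(p(V|Z)>2^{-\gamma}\big)+\Delta(G),\qquad \mathrm E\,\Delta(G)\le2^{(d+\kappa-\gamma)/2},$$
where the expectation is over a uniformly chosen $G$.

*Proof.* Fix $z$, and delete the atoms of $p(\cdot|z)$ larger than $2^{-\gamma}$. The deleted mass accounts for the first term. Compare the image of the remaining measure under $v\mapsto(Gv,F(v))$ with the measure obtained from it by making the first coordinate uniform. Since $\mathrm P(Gv=Gv')\le2^{-d}$ for $v\ne v'$, their expected squared Euclidean distance is at most the sum of the squared remaining atoms, hence at most $2^{-\gamma}$. Apply the Cauchy–Schwarz inequality over the at most $2^{d+\kappa}$ points, and average over $z$. ∎

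## III. Discrete memoryless networks

We use the DMN of [5], with private keys allowed. Each source $s\in\mathcal S$ has a message $M_s$, a uniform bit string, which is demanded by a nonempty set of sinks. Each node has a private key, and all messages and keys are independent. In slot $i$, the channel input of a node is a function of its key, its message if it has one, and its outputs in slots $1,\ldots,i-1$.

A *schedule* is a sequence $\boldsymbol\alpha=(\alpha_1,\ldots,\alpha_n)\in\mathcal A^n$. The eavesdropper's observation $Z_{\boldsymbol\alpha}$ consists of the outputs of the nodes in $\alpha_i$ in slot $i$, for all $i$. The schedule is unknown to the users and may depend on the code, but it does not depend on the transmitted symbols.

A rate vector $\mathbf r=(r_s:s\in\mathcal S)$ is achievable against a mobile eavesdropper if, for every $\epsilon>0$ and all large $n$, some code of blocklength $n$ satisfies the following conditions.

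1. Rates: $H(M_s)\ge n(r_s-\epsilon)$ for every $s$.
2. Reliability: each sink decodes each message it demands with error probability at most $\epsilon$.
3. Secrecy: $I(M_{\mathcal S};Z_{\boldsymbol\alpha})\le n\epsilon$ for every schedule.

These vectors form the region $\mathcal R^{\rm mob}$. Requiring secrecy only for constant schedules gives the static region $\mathcal R^{\rm st}\supseteq\mathcal R^{\rm mob}$. With one source we write $C^{\rm mob}$ and $C^{\rm st}$ for the capacities. Our converses also hold under stronger secrecy requirements and against adaptive eavesdroppers, since these can only shrink $\mathcal R^{\rm mob}$.

### A. Static versus mobile eavesdropper

Let $(p_b(y|x):b\in\mathcal B)$ be a finite family of channels with finite alphabets $\mathcal X$ and $\mathcal Y$. Its compound capacity, the largest rate at which one code is reliable over every member of the family, is [16]
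$$C=\max_{p(x)}\min_{b\in\mathcal B}I(X;Y_b).$$
Let $\nu$ be the largest number of inputs that are pairwise non-confusable under every $p_b$. This is the independence number of the channel
$$w(b,y|x)=p_b(y|x)/|\mathcal B|.\tag{2}$$
Let $p_0$ be the smallest positive value of $p_b(y|x)$, and put $\lambda=18|\mathcal X||\mathcal B|/p_0$.

The network $\mathcal D_k$ has one source, which sends $(X_1,\ldots,X_k)\in\mathcal X^k$ and receives nothing. For each $(b_1,\ldots,b_k)\in\mathcal B^k$ there is a sink, which observes each $X_j$ through $p_{b_j}$, with independent noise. There are $k$ further nodes, the $j$th of which observes $X_j$. The wiretap sets are the sets of $k-1$ of these nodes. We say that the eavesdropper *spares* the remaining component.

**Theorem 1.** For every $k\ge4$, the network $\mathcal D_k$ has $C^{\rm st}=C$ and
$$\log\nu\ \le\ C^{\rm mob}\ \le\ \log\nu+\frac{\lambda\,(\log|\mathcal X|+2\log|\mathcal Y|)}{\lfloor\frac12\log k\rfloor}.$$
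The lower bound is attained at blocklength one, with zero error and perfect secrecy.

The proof is in Appendix A. The eavesdropper moves at random among $2^\ell$ components, and so misses a fraction $2^{-\ell}$ of the symbols of each. To beat $\log\nu$ against this strategy, a code needs dependence between its symbols that matters at erasure probability $2^{-\ell}$. The next lemma shows that no code has enough of it at many scales at once. Its random-order chain rule is the one behind the area theorem for erasure channels [17].

**Lemma 3.** Let $(U,Q,X^n)$ have any joint distribution, with $X^n\in\mathcal X^n$. Let $B$ be independent of them and uniform on $\mathcal B$. Let $Y^n$ be the output of the memoryless channel $p_B$ with input $X^n$ and independent noise. Define
$$\eta=\frac1nI(U;X^n|B,Y^n,Q),\qquad f(\theta)=\frac1n\mathrm E\,I(U;X_S|X_{S^c},Q),$$
where $S$ contains each $i\in[1:n]$ independently with probability $\theta$. Then, for every integer $L\ge1$,
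$$\frac1L\sum_{\ell=0}^{L-1}2^\ell f(2^{-\ell})\le\log\nu+\frac\lambda L\big(2^L\eta+2\log|\mathcal Y|\big).$$

*Proof.* Let $\tau_1,\ldots,\tau_n$ be independent and uniform on $[0,1]$. Put $S=\{i:\tau_i\le\theta\}$ and
$$Q_i(t)=\big(Q,\ (X_{i'}:i'\ne i,\ \tau_{i'}>t)\big).$$
Averaging over the $\tau_i$, define
$$g(t)=\frac1n\sum_i\mathrm E\,I(U;X_i|Q_i(t)),\qquad \tilde g(t)=\frac1n\sum_i\mathrm E\,I(U;Y_i|B,Q_i(t)),$$
$$\psi(t)=\frac1n\sum_i\mathrm E\,H(Y_i|B,Q_i(t)).$$
The function $\psi$ is nondecreasing, with values in $[0,\log|\mathcal Y|]$. Lemma 1, applied to the channel (2) conditionally on each value of $Q_i(t)$, gives
$$g(t)\le\log\nu+\lambda\big(g(t)-\tilde g(t)\big).\tag{3}$$

Order $S$ by decreasing $\tau_i$. The indices that lie outside $S$ or precede $i$ are exactly those appearing in $Q_i(\tau_i)$. Hence the chain rule gives
$$f(\theta)=\int_0^\theta g(t)\,dt.\tag{4}$$
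For $i\in S$ we have $(Q,X_{S^c})=Q_i(\theta)$, and the event $i\in S$ is independent of the other $\tau_{i'}$. By subadditivity,
$$\frac1n\mathrm E\,H(Y_S|B,Q,X_{S^c})\le\theta\psi(\theta).$$
Next, apply the chain rule in the same order, and replace each earlier output in the conditioning by its input. This can only reduce the entropy, so
$$\frac1n\mathrm E\,H(Y_S|U,B,Q,X_{S^c})\ge\int_0^\theta\big(\psi(t)-\tilde g(t)\big)dt.$$

For every fixed $S$, the chain rule and memorylessness give
$$n\eta\ge I(U;X_S|B,Y_S,X_{S^c},Q)=I(U;X_S|X_{S^c},Q)-I(U;Y_S|B,X_{S^c},Q).$$
Averaging over $S$ and inserting (4) and the two entropy bounds, we obtain
$$\int_0^\theta\big(g(t)-\tilde g(t)\big)dt\le\eta+\int_0^\theta\big(\psi(\theta)-\psi(t)\big)dt.$$
Together with (3) and (4), this yields
$$\frac{f(\theta)}\theta\le\log\nu+\frac{\lambda\eta}\theta+\frac\lambda\theta\int_0^\theta\big(\psi(\theta)-\psi(t)\big)dt.\tag{5}$$

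For $\theta=2^{-\ell}$, splitting the integral into dyadic intervals gives
$$\frac1\theta\int_0^\theta\big(\psi(\theta)-\psi(t)\big)dt\le\sum_{d\ge1}2^{-d}\big(\psi(2^{-\ell})-\psi(2^{-\ell-d})\big).$$
For fixed $d$, the differences on the right sum over $\ell$ to at most $d\log|\mathcal Y|$. Since $\sum_{d\ge1}d2^{-d}=2$ and $\sum_{\ell<L}2^\ell<2^L$, summing (5) over $\ell$ proves the lemma. ∎

## IV. Noiseless wiretap networks

A noiseless wiretap network is an acyclic directed graph $(\mathcal V,\mathcal E)$ with a collection $\mathcal A\subseteq2^{\mathcal E}$. In each slot, link $e$ carries one symbol of $\mathbb Z_{q_e}$, where $q_e\ge2$, so its capacity is $c_e=\log q_e$. In slot $i$ the eavesdropper sees the symbols on the links of $\alpha_i$. The definitions of Section III apply. In particular, a node can use a received symbol only in later slots.

Let $W_e$ be the whole block sent on link $e$. Every code of this kind is a block code, in which $W_e$ is a function of the incoming blocks, key and message of the tail of $e$. Conversely, copies of a block code can be pipelined with negligible loss of rate. Thus $\mathcal R^{\rm st}$ is the vanishing-error region of [5], with a key at every node, and it scales linearly with the link capacities.

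For $1\le h\le N$, define the network $\mathcal N_q(k,N,h)$ as follows.

- There are $k$ groups of $N$ relays, and the source has one link to each relay.
- For every choice of $h$ relays from each group there is a sink, with one link from each chosen relay. Every sink demands the message.
- All links are $q$-ary. The $j$th wiretap set consists of the source's links to all groups except the $j$th.

**Corollary 1.** For $k\ge4$, the network $\mathcal N_q(k,N,h)$ has $C^{\rm st}=h\log q$ and
$$0\le C^{\rm mob}-\log A_q(N,N-h+1)\le\frac{18\,q^N\binom Nh(N+2h)\log q}{\lfloor\frac12\log k\rfloor}.$$

*Proof.* In Theorem 1, take $\mathcal X=\mathbb Z_q^N$, let $\mathcal B$ consist of the $h$-subsets of $[1:N]$, and let $p_b$ be the projection onto the coordinates in $b$. A sink of $\mathcal D_k$ can simulate the corresponding relays. In the other direction, the relays can forward their inputs with a delay of one slot. So the two networks have the same capacities.

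Uniform inputs give $C=h\log q$. Two words are non-confusable under all the projections exactly when they agree in at most $h-1$ positions. Hence $\nu=A_q(N,N-h+1)$. ∎

**Corollary 2.** There is a $k$ such that, for every $q\ge2$, the network $\mathcal N_q(k,4,2)$ has $C^{\rm mob}=C^{\rm st}$ if and only if $q\notin\{2,6\}$.

*Proof.* We have $A_q(4,3)\le q^2$, with equality exactly when two orthogonal Latin squares of order $q$ exist. They exist if and only if $q\notin\{2,6\}$ [18], [19]. Apply Corollary 1 with $k$ large enough for the two exceptional orders. ∎

**Remark 1.** The entropic bounds of [5] scale linearly with the link capacities. By Corollary 2 the mobile capacity does not, so no expression with that property can describe it for all networks.

## V. Capacity region: fixed alphabets

In this section the link alphabets are fixed, and we bound the loss in terms of the number of wiretap sets.

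**Theorem 2 (Inner bound).** For every acyclic noiseless wiretap network with keys at all nodes and $|\mathcal A|=k$,
$$\frac1{k+1}\,\mathcal R^{\rm st}\subseteq\mathcal R^{\rm mob}.$$

**Theorem 3 (Outer bound).** For every $q\ge2$ there is a constant $K_q$ such that, for all large $k$, some single-source multicast network with $q$-ary links and $k$ wiretap sets satisfies
$$0<C^{\rm mob}\le\frac{K_q}{\log\log k}\,C^{\rm st}.$$

### A. Proof of Theorem 2

As in [11], we extract a one-time pad on each link in the manner of [20]. Take a static code with blocklength $n$ and parameter $\epsilon$. Fix $\delta>0$, and put $n'=k\lceil(1+\delta)n\rceil$.

*1) Code construction.* For large $n$ there are maps $g_e:\mathbb Z_{q_e}^{n'}\to\mathbb Z_{q_e}^n$ with the following property. Whenever at least $n'/k$ input coordinates are independent and uniform and the others are fixed, every output has probability within a factor $1\pm n^{-2}$ of $q_e^{-n}$. Indeed, there are at most $(q_e+1)^{n'}q_e^n$ conditions. By the Chernoff bound, a random map violates a given one with probability at most $2\exp(-q_e^{\delta n}/(3n^4))$.

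In the first $n'$ slots, each link $e$ carries a fresh uniform word $P_e$. In the next $n$ slots the static code is run, with $g_e(P_e)$ added symbol by symbol at the tail of $e$ and subtracted at its head.

*2) Performance evaluation.* The error probability is unchanged. In any schedule, some $\alpha\in\mathcal A$ occurs in at least $n'/k$ of the first $n'$ slots. Give the eavesdropper, in addition to her observation, the words $P_e$ for $e\in\alpha$ and everything sent in the last $n$ slots.

For $e\notin\alpha$, the pad $g_e(P_e)$ is within total variation distance $n^{-2}$ of uniform, given the observed part of $P_e$. The words $P_e$ are independent of one another and of the variables of the static code. So, up to distance $|\mathcal E|n^{-2}$ in the joint law with the messages, her information can be generated from $W_\alpha$ and independent noise. It consists of $O(n)$ symbols. By continuity of entropy, the leakage is therefore at most $n\epsilon+o(1)$.

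The rates are multiplied by $n/(n+n')$, and idle slots supply the intermediate blocklengths. Letting $n\to\infty$ and $\delta,\epsilon\to0$ completes the proof. ∎

### B. Proof of Theorem 3

Take $N=h\binom{q+1}2$. Among any $q+1$ words of length $N$, some pair agrees in each position. Hence some pair agrees in at least $h$ positions. Therefore $A_q(N,N-h+1)=q$, attained by the repetition code.

By Corollary 1, the network $\mathcal N_q(k,N,h)$ has $C^{\rm st}=h\log q$, and it has $\log q\le C^{\rm mob}\le2\log q$ once
$$\lfloor\tfrac12\log k\rfloor\ge54N(2q)^N.$$
For large $k$ this holds with $h=\lfloor c\log\log k\rfloor$, where $c>0$ depends only on $q$. ∎

## VI. Capacity region: large packets

Let $\mathcal N^{(m)}$ be the network obtained from $\mathcal N$ by replacing every $q_e$ with $q_e^m$. Its static region is $m\,\mathcal R^{\rm st}(\mathcal N)$. Large packets remove the unbounded loss of Theorem 3, but a loss caused by the delay at the relays remains.

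**Theorem 4 (Inner bound).** Let $\mathcal N$ be an acyclic noiseless wiretap network with keys at all nodes. If $\mathbf r\in\mathcal R^{\rm st}(\mathcal N)$ and $0<\theta<\frac12$, then $m\theta\,\mathbf r\in\mathcal R^{\rm mob}(\mathcal N^{(m)})$ for all sufficiently large $m$.

**Theorem 5 (Outer bound).** Join a source to a sink by $k\ge2$ internally disjoint paths, each made of two $q$-ary links. Let each wiretap set consist of the links of all paths but one. Then, for every $q\ge2$, we have $C^{\rm st}=\log q$ and
$$\frac12\log q\le C^{\rm mob}\le\Big(\frac12+\frac1{2k}\Big)\log q.$$
If the relays have no keys, then $C^{\rm mob}\le\frac1k\log q$.

Thus the constant $\frac12$ in Theorem 4 is optimal, even for a single unicast session. Without keys at the relays, no positive constant works for all networks.

### A. Proof of Theorem 4

Take a static code for $\mathcal N$ with blocklength $m$ and a small parameter $\epsilon$. If $r_s=0$, regard the message of $s$ as a key. Every remaining source has a directed path to each of its sinks. Its message has $\beta_s\ge m(r_s-\epsilon)$ bits, and $\beta_s=O(m)$ by Fano's inequality. Constants in $O(\cdot)$ depend only on $\mathcal N$.

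*1) Code construction.* Run $L$ independent copies of this code, with uniform messages $V_s=(V_{s,1},\ldots,V_{s,L})$. The block $W_{e,i}$ of copy $i$ fits in one packet.

In slot $i\le L$, every link $e$ carries a fresh uniform packet $P_{e,i}$. Let $\ell_e$ be the length of the longest path ending at the tail of $e$. In slot $L+i+\ell_e$, link $e$ carries $W_{e,i}+P_{e,i}$. This respects causality and takes at most $2L+|\mathcal V|$ slots. Even if all the ciphertexts are disclosed, the eavesdropper's observation can be generated from independent noise and
$$Z=(W_{\alpha_i,i}:i\in[1:L]).$$

Color the values of $V_s$ so that distinct values differing in at most $4\epsilon L$ blocks have different colors. A greedy coloring uses at most $2^{\kappa_s}$ colors, where $\kappa_s=L(1+4\epsilon\beta_s)$. Route the color $F_s$ of $V_s$ to the sinks in the clear. This takes $O(\epsilon+1/m)L+O(1)$ further slots.

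The actual message is $M_s=G_sV_s$, where $G_s$ is a surjective linear map, chosen below, onto
$$d_s=\big\lfloor L(\beta_s-2\epsilon m)-\kappa_s-2L\log(2|\mathcal A|)\big\rfloor$$
bits. The source draws $V_s$ uniformly from $G_s^{-1}(M_s)$, so $V_s$ is indeed uniform.

*2) Performance evaluation.* Fix $m$ and let $L\to\infty$. With probability tending to one, each sink of $s$ decodes at most $2\epsilon L$ blocks of $V_s$ incorrectly. It then recovers $V_s$ from the color.

Let $Z_s=(Z,V_{\mathcal S\setminus s})$. The variable $-\log p(V_s|Z_s)$ is a sum of $L$ independent terms. Each has mean at least $\beta_s-\epsilon m$ and one of at most $|\mathcal A|$ fixed laws. By Chebyshev's inequality, the sum is at least $\gamma=L(\beta_s-2\epsilon m)$ with probability $1-o(1)$, uniformly over schedules.

Lemma 2 now applies to $(V_s,Z_s,F_s)$ with $\mathrm E\,\Delta\le(2|\mathcal A|)^{-L}$. Only the first $L$ entries of the schedule affect $Z_s$. Summing over their $|\mathcal A|^L$ values, we find one $G_s$ with $\Delta(G_s)\le2^{-L}$ for every schedule. By continuity of entropy, $I(M_s;Z_s,F_s)=o(L)$. Hence
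$$I(M_{\mathcal S};Z,F_{\mathcal S})\le\sum_sI(M_s;Z_s,F_s)=o(L).$$
The limiting rate of source $s$ is at least $m\big(r_s/2-O(\epsilon+1/m)\big)$. This exceeds $m\theta r_s$ when $\epsilon$ is small and $m$ is large. ∎

### B. Proof of Theorem 5

Sending $k$ additive shares, one on each path, achieves the static rate $\log q$. No more is possible, since only one path is spared. The shares of a message symbol occupy one symbol per link. So the pads of the preceding proof, with no coloring or hashing, achieve the mobile rate $\frac12\log q$.

For the converse, take codes with vanishing error and leakage $o(n)$ over all schedules. Let $X_j^n$ and $Y_j^n$ be the input and output of relay $j$. Its key is independent of $X_j^n$ and it is strictly causal, so
$$\rho_j:=H(Y_j^n|X_j^n)=\sum_{i=1}^nH(Y_{j,i}|Y_j^{i-1},X_j^{i-1}).$$
Put $\bar\rho=\frac1k\sum_j\rho_j$. We show that static schedules bound $\bar\rho$ from above, while random schedules bound it from below.

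First let the eavesdropper always spare path $j$, and let $Z$ be her observation. Secrecy and Fano's inequality give
$$H(M)-o(n)\le I(M;Y_j^n|Z)\le H(Y_j^n)-H(Y_j^n|X_j^n).$$
Averaging over $j$,
$$H(M)\le n\log q-\bar\rho+o(n).\tag{6}$$

Next let her spare an independent, uniformly chosen path in each slot. Let $S_j$ be the set of slots in which path $j$ is spared. For every outcome of this choice,
$$H(M)-o(n)\le H(Y_1^n,\ldots,Y_k^n|Z)\le\sum_j\sum_{i\in S_j}a_{j,i},$$
where
$$a_{j,i}=H\big(Y_{j,i}\,\big|\,Y_j^{i-1},X_{j,[1:i-1]\setminus S_j}\big).$$
The number $a_{j,i}$ depends only on the schedule before slot $i$. Hence the double sum has expectation $\frac1k\sum_j\mathrm E\sum_{i=1}^na_{j,i}$. For fixed $S_j$,
$$\sum_{i=1}^na_{j,i}-\rho_j\le\sum_{i=1}^nI\big(X_{j,S_j};Y_{j,i}\,\big|\,Y_j^{i-1},X_{j,[1:i-1]\setminus S_j}\big)\le|S_j|\log q.$$
The last step holds because the summands are among the terms of the chain-rule expansion of $I(X_{j,S_j};Y_j^n,X_{j,S_j^c})$ in time order. Since $\mathrm E|S_j|=n/k$,
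$$H(M)\le\bar\rho+\frac nk\log q+o(n).\tag{7}$$

Adding (6) and (7) gives the stated upper bound. If the relays have no keys, then $\bar\rho=0$, and (7) gives the last assertion. ∎

## VII. Conclusion

We showed that a mobile eavesdropper can remove almost all the benefit of block coding. On many parallel compound channels, the secrecy capacity approaches the one-shot zero-error rate. As a result, the mobile capacity of a noiseless network depends on the arithmetic of its alphabets, and can be an arbitrarily small fraction of the static capacity. For acyclic networks with large packets and keys at all nodes, the worst-case fraction is one half, under weak secrecy and non-adaptive tapping. For fixed alphabets, we did not determine the worst-case loss with $k$ wiretap sets beyond the bounds $\Omega(\log\log k)$ and $k+1$.

## Appendix A: Proof of Theorem 1

Write $\mathbf X_j=(X_{j,1},\ldots,X_{j,n})$ for the block sent on component $j$, and $\mathbf X_J=(\mathbf X_j:j\in J)$.

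*Static capacity.* Write the message as a sum of $k$ shares, any $k-1$ of which are uniform and independent of it. Send share $j$ on component $j$ with a code for the compound channel. This achieves $C$.

Conversely, let the eavesdropper always spare component 1. Let $\mathbf Y_1$ be the output of that component at the sink $(b,\ldots,b)$. Secrecy and Fano's inequality give
$$H(M)-o(n)\le I(M;\mathbf Y_1|\mathbf X_{[2:k]})\le I(\mathbf X_1;\mathbf Y_1)\le nI(X;Y_b),$$
where $X$ has the time-averaged law of the $X_{1,i}$. This law does not depend on $b$, so $C^{\rm st}\le C$.

*Lower bound on the mobile capacity.* Identify $\mathbb Z_\nu$ with a set of inputs that are pairwise non-confusable under every $p_b$. In each slot, send fresh additive shares of one message symbol in $\mathbb Z_\nu$. Every sink recovers all $k$ shares, and the eavesdropper misses one of them.

*Upper bound on the mobile capacity.* Take codes with vanishing error and leakage $o(n)$ over all schedules. The static converse gives
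$$H(M)\le n\log|\mathcal X|+o(n).\tag{A-1}$$
Put $L=\lfloor\frac12\log k\rfloor$ and $\mu=2^{L-1}$. Then
$$2^L\mu\le k/2\le k-\mu+1.\tag{A-2}$$

Let $B_1,\ldots,B_k$ be uniform on $\mathcal B$, independent of one another and of the variables of the code. Let $\mathbf Y_j$ be the output of $p_{B_j}$ with input $\mathbf X_j$, and put $O_j=(B_j,\mathbf Y_j)$. Every value of $(B_1,\ldots,B_k)$ describes a sink, so
$$H(M|O_{[1:k]})=o(n).\tag{A-3}$$

The components may be dependent. We control this by conditioning on a random number of them, a device used in [21], [22]. Choose uniformly, in turn, a set $J\subset[1:k]$ of size $\mu$, an integer $D\in[0:k-\mu]$, and a set $J_0\subseteq J^c$ of size $D$. For fixed $J$ and $J_0$, define
$$Q=(O_{J^c},\mathbf X_{J_0}),\qquad U_j=(M,\mathbf X_{J\setminus j})\quad(j\in J).$$
For $j\in J$, the index $B_j$ and the noise in $\mathbf Y_j$ are independent of $(U_j,Q,\mathbf X_j)$. So Lemma 3 applies to this triple. Denote its quantities by $\eta_j$ and $f_j$.

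We first bound $\eta_j$. Choose $j$ uniformly in $J$, and condition on $J'=J\setminus j$. Then $J_0$ and $j$ are distributed as the first $D$ elements and the next element of a uniformly random ordering of the complement $\overline{J'}$, which has $k-\mu+1$ elements. Moreover,
$$n\eta_j=I\big(M,\mathbf X_{J'};\mathbf X_j\,\big|\,O_{\overline{J'}},\mathbf X_{J_0}\big).$$
For a fixed ordering, the chain rule shows that these terms sum over $D$ to at most $H(M,\mathbf X_{J'})$. By (A-1), this is at most $\mu n\log|\mathcal X|+o(n)$. Using (A-2),
$$2^L\,\mathrm E\,\eta_j\le\frac{2^L\mu\log|\mathcal X|}{k-\mu+1}+o(1)\le\log|\mathcal X|+o(1).\tag{A-4}$$

We next bound $f_j$ from below. Fix $J$ and $J_0$, and consider any schedule that spares only components in $J$. Let $S_j$ be the set of slots in which $j$ is spared, and put $Z_J=(X_{j,S_j^c}:j\in J)$.

The eavesdropper sees all of $\mathbf X_{J^c}$, so she can generate $Q$ with independent noise. Secrecy therefore gives $H(M|Z_J,Q)\ge H(M)-o(n)$. Also, $O_{[1:k]}$ can be generated from $(\mathbf X_J,Q)$, so (A-3) gives $H(M|\mathbf X_J,Q)=o(n)$. Hence, uniformly over these schedules,
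$$
\begin{aligned}
H(M)-o(n)&\le I(M;\mathbf X_J|Z_J,Q)\\
&=\sum_{j\in J}I\big(M;X_{j,S_j}\,\big|\,Z_J,Q,\mathbf X_{J\cap[1:j-1]}\big)\\
&\le\sum_{j\in J}I\big(U_j;X_{j,S_j}\,\big|\,X_{j,S_j^c},Q\big).
\end{aligned}\tag{A-5}
$$
The last step holds because everything in the conditioning other than $(X_{j,S_j^c},Q)$ is a function of $\mathbf X_{J\setminus j}$.

For $\ell\in[0:L-1]$, choose a uniformly random subset of $J$ of size $2^\ell$. In each slot, spare an independent uniform member of this subset. A given $j\in J$ belongs to the subset with probability $2^\ell/\mu$. If it does, $S_j$ contains each slot independently with probability $2^{-\ell}$. Otherwise $S_j$ is empty. Averaging (A-5) gives
$$\frac{H(M)}n-o(1)\le\frac1\mu\sum_{j\in J}2^\ell f_j(2^{-\ell}).$$

Finally, average over $\ell$, $J$ and $J_0$, and apply Lemma 3 and (A-4). We obtain
$$\frac{H(M)}n\le\log\nu+\frac\lambda L\big(\log|\mathcal X|+2\log|\mathcal Y|\big)+o(1),$$
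which is the stated bound. ∎
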